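\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{stmaryrd}

\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\load}{\mathit{load}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\ab}[1]{\langle #1 \rangle}

\title{Deciding Orbit Finiteness of Syntactic Monoids of Deterministic Nominal Word and Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding Orbit Finiteness of Syntactic Monoids}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The syntactic monoid of a deterministic nominal automaton may have infinitely many orbits.
On data words, it is orbit finite exactly when the language is recognized by a single-use automaton,
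or equivalently, is definable in rigidly guarded monadic second-order logic.
Boja\'nczyk and Stefa\'nski asked whether this property is decidable.
In this paper, we prove that it is, for the equality symmetry, on both words and trees.
For register automata, the problem is PSPACE-complete on words and EXPTIME-complete on trees.
The proof rests on a Burnside-type theorem:
if the monoid is not orbit finite, then renamed copies of a single word already witness this.
We then characterize the tree languages with an orbit finite monoid by a logic, and derive a dichotomy.
These languages can be decided with $O(\log n)$ comparisons per node,
while every other recognizable nominal tree language needs $\Omega(n)$ comparisons at some node,
even nondeterministically.
\end{abstract}

\section{Introduction}
Over a finite alphabet, automata, monoids and monadic second-order logic (MSO) define the same languages.
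These descriptions separate once letters carry data values.
Register automata \cite{KF94} and their abstract form, nominal automata \cite{BKL14},
retain the one-sided part of the classical theory.
A language is recognized by a deterministic nominal automaton
if and only if its Myhill-Nerode equivalence has an orbit finite quotient,
and this quotient can be learned from queries \cite{MSSKS17}.
Nakanishi, Takata and Seki \cite{NTS22} extended both results to
deterministic bottom-up nominal tree automata (DBNTA), with XML processing in view.

The two-sided part of the theory holds for fewer languages.
Consider the words whose first value equals the last one, and the words whose first value occurs again.
For both languages, the minimum automaton stores the first value and compares it with each later one.
In the former, all comparisons but one are wasted, and only the two ends of a factor matter.
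In the latter, every value of a factor matters.
Accordingly, only the former has an orbit finite syntactic monoid in the sense of Boja\'nczyk \cite{Bo13}.

Word languages with an orbit finite monoid form a robust class.
Colcombet, Ley and Puppis \cite{CLP15} identified it with rigidly guarded MSO.
Boja\'nczyk and Stefa\'nski \cite{BS20} identified it with one-way and two-way single-use automata,
in which reading a register destroys its contents.
They left open whether one can decide if a given deterministic register automaton
has a single-use equivalent \cite[Section 3]{BS20}, and we know of no later solution.
A positive answer can be confirmed by generating the monoid orbit by orbit.
The difficulty is to find a finite witness for a negative answer.
A word acts on infinitely many states at once, and the runs from these states may store, share and exchange values.

In this paper, we solve this problem, and we do so for DBNTA.
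The Myhill-Nerode theorem of \cite{NTS22} concerns the classes of trees, which label the rows of an observation table.
Our question is whether the classes of contexts, which label its columns, form an orbit finite monoid.
We show that this fails if and only if the minimum automaton contains one of two small patterns
(Theorem~\ref{thm:burnside}).
This gives a decision algorithm of optimal complexity (Theorem~\ref{thm:decide}),
which applies in particular to the output of the learning algorithms above.
We then determine what the class means on trees.
Rigidly guarded MSO turns out to be too weak there.
Instead, a language is in the class if and only if both it and its complement
are projections of languages of that logic (Theorem~\ref{thm:buchi}).
Finally, the class consists exactly of the DBNTA languages that can be decided with
a sublinear number of comparisons per node (Theorem~\ref{thm:load}).

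Our route to decidability follows the one taken for finiteness of matrix semigroups \cite{MS77,Si78}.
We use name abstraction \cite{GP02}, Green's relations in orbit finite monoids \cite{Bo13,CLP15},
and the smooth factorizations of \cite{BS20,St24}.
The new steps are an induction on derivatives of an automaton and the extraction of the pattern in Lemma~\ref{lem:key}.
Theorem~\ref{thm:buchi} builds on the word theorem of \cite{CLP15} and
on an idea of Klin, Lasota and Toru\'nczyk \cite{KLT21}.

\section{Preliminaries}
\subsection{Nominal set}
We work in the equality symmetry: $\D$ is a countably infinite set of data values and $G=\Sym(\D)$.
The action of $\pi\in G$ on $y$ is written $y^\pi$.
Greek exponents always denote this action, and Latin exponents denote powers.
Let $G_C$ be the pointwise stabilizer of $C\subseteq\D$.
If $G_C$ fixes $y$, we say that $C$ \emph{supports} $y$, or that $y$ is \emph{over} $C$.
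A $G$-set is \emph{nominal} if each element $y$ has a finite support,
and then $y$ has a least one, $\supp(y)$.
It is \emph{orbit finite} if it has finitely many orbits.
All orbit finite sets below are nominal.
The \emph{dimension} of such a set is the largest size of a least support in it.

A value is \emph{fresh} if it lies outside the supports of all objects chosen so far.
A \emph{swap} of disjoint finite sets $X,X'\subseteq\D$ is a product of disjoint transpositions matching $X$ with $X'$.
Functions $f:Q\to Q$ are applied on the right and composed from left to right.
A permutation is also regarded as such a function, and $f^\pi=\pi^{-1}f\pi$.
Thus $\supp(qf)\subseteq\supp(q)\cup\supp(f)$,
and $f$ commutes with every permutation that fixes $\supp(f)$ pointwise.

We use the following standard facts (see \cite{BKL14}), where $C$ is finite.
\begin{enumerate}
\item[(N1)] Finite products of orbit finite sets are orbit finite.
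An orbit finite set has finitely many $G_C$-orbits, and their number depends on $C$ only through $|C|$.
\item[(N2)] If $Q$ is orbit finite, only finitely many functions $Q\to Q$ are over $C$,
because each is a union of $G_C$-orbits of $Q\times Q$.
Hence an equivariant set of such functions is orbit finite if and only if their supports have bounded size.
\item[(N3)] If $\supp(y)\cap\supp(z)\subseteq C$, the $G_C$-orbit of $(y,z)$ is determined by those of $y$ and $z$.
\end{enumerate}

\subsection{Data tree}
Let $A$ be an orbit finite alphabet and $m\ge1$.
We write $\Tree_m(A)$ for the set of finite ordered $A$-labelled trees in which each node has at most $m$ children.
A \emph{context} $c$ is a tree in which exactly one leaf carries a variable $x$ instead of a letter,
and $c[t]$ is the result of substituting $t$ for $x$.
For $m=1$, trees are nonempty words read from the leaf to the root.
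If $A=\Sigma\times\D$ with $\Sigma$ finite, the \emph{shape} of a tree is obtained by erasing its data values.

\section{Syntactic monoid}
A DBNTA $\A=(Q,F,\delta)$ has an orbit finite set $Q$ of states, an equivariant set $F\subseteq Q$,
and equivariant functions $\delta_j:A\times Q^j\to Q$ for $0\le j\le m$.
It evaluates a tree from the leaves and accepts if the result is in $F$.

Let $L\subseteq\Tree_m(A)$ be equivariant.
Write $t\approx_L t'$ if $c[t]\in L\Leftrightarrow c[t']\in L$ for every context $c$,
and let $Q_L=\Tree_m(A)/{\approx_L}$.

\begin{proposition}[{\cite[Section 4]{NTS22}}]
$L$ is recognized by a DBNTA if and only if $Q_L$ is orbit finite.
In that case, $Q_L$ is the state set of a DBNTA for $L$ that is an image of every reachable DBNTA for $L$.
\end{proposition}

Each context $c$ induces a function $\sem{c}:Q_L\to Q_L$.
These functions form the \emph{syntactic monoid} $M_L$.
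We call $L$ \emph{strongly recognizable} if $M_L$ is orbit finite.
Every tree has the form $c[a]$ with $a\in A$, so $Q_L$ is then orbit finite as well.

For $m=1$, an element of the usual syntactic monoid is determined by an element of $M_L$
together with the image of the initial state.
Hence one of the two monoids is orbit finite if and only if the other is.

\begin{proposition}[{\cite[Theorems 4.2 and 5.1]{CLP15}, \cite[Theorem 5]{BS20}}]\label{prop:words}
For an equivariant language of words over $\Sigma\times\D$, the following are equivalent:
it is recognized by an equivariant morphism into an orbit finite monoid;
it is definable in rigidly guarded MSO;
it is recognized by a deterministic one-way, or two-way, single-use automaton.
\end{proposition}

A \emph{semiautomaton} $(Q,\Lambda)$ consists of orbit finite sets $Q$ and $\Lambda$
and an equivariant function $Q\times\Lambda\to Q$.
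We write $qu$ for the state reached from $q$ by $u\in\Lambda^*$, and $\sem{u}$ for the function $q\mapsto qu$.
These functions form the \emph{transition monoid}.
If $Q_L$ is orbit finite, then $M_L$ is the transition monoid of $(Q_L,\Lambda_L)$,
where $\Lambda_L$ consists of the expressions $a(q_1,\ldots,q_{i-1},x,q_{i+1},\ldots,q_j)$
with $a\in A$ and states from $Q_L$.

\section{Burnside theorem}\label{sec:burnside}
In this section, $(Q,\Lambda)$ is a semiautomaton and $M$ is its transition monoid.

\subsection{Leak}
\begin{definition}
Let $p\in Q$ and $u\in\Lambda^*$, and let $\pi$ be a swap of $X$ and $X'$,
where $X'$ is disjoint from $\supp(p)\cup\supp(u)$.
The triple $(p,u,\pi)$ is a \emph{leak} if $pu^\pi=p$ and one of the following holds:
\begin{enumerate}
\item[(I)] $pu\ne p$ and $puu^\pi=pu$;
\item[(II)] some $d\in\supp(p)\setminus\supp(u)$ is not in $\supp(pu)$.
\end{enumerate}
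\end{definition}
In type (I), $u$ leads from one state to another, while a renamed copy of $u$ loops on both.

Given a word $u$ and a finite set $X$, let $X_0,X_1,\ldots$ be disjoint sets of fresh values,
and let $\pi_j$ be a swap of $X$ and $X_j$.
We call the words $u_j=u^{\pi_j}$ the \emph{fresh copies} of $u$ along $X$.
In a leak, we may assume $X\subseteq\supp(u)$, since the other transpositions do not affect $u^\pi$.

\begin{lemma}\label{lem:pump}
Let $(p,u,\pi)$ be a leak with $X\subseteq\supp(u)$.
Then the fresh copies of $u$ along $X$ satisfy $|\supp\sem{u_1\cdots u_n}|\ge n$.
\end{lemma}
\begin{proof}
Let $f=\sem{u_1\cdots u_n}$ and $p_j=p^{\pi_j}$.
For $i\ne j$, the triple $(p_j,u_j,u_i)$ is in the orbit of $(p,u,u^\pi)$.
Hence $p_0f=p_0$, and $p_jf=p_ju_j\cdots u_n$ for $1\le j\le n$.
In type (I), the latter state is $p_ju_j$.
In type (II), its support lacks $d\in\supp(p_j)$.
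In both cases, $p_jf\ne p_j$.
So $f$ does not commute with the swap of $X_0$ and $X_j$ that takes $p_0$ to $p_j$.
Since $\supp(f)$ misses $X_0$, it meets $X_j$. \qed
\end{proof}

\subsection{Derivative}
For $q\in Q$ and $d\in\supp(q)$, let $\ab{d}q$ be the orbit of $(d,q)$ under $G_{\supp(q)\setminus\{d\}}$.
This is the name abstraction of \cite{GP02}: it represents $q$ with the value $d$ made anonymous.
Its least support is $\supp(q)\setminus\{d\}$.
For each $d'$ outside this set, it equals $\ab{d'}q'$ for exactly one $q'$, namely $q'=q^{(d\,d')}$.
Let
\[
\partial Q=\{\ab{d}q\mid q\in Q,\ d\in\supp(q)\}\cup\{\bot\}.
\]
If $Q$ has dimension $k\ge1$, then $\partial Q$ is orbit finite of dimension $k-1$.
For a finitely supported $f:Q\to Q$, let $\partial f$ fix $\bot$, and for $d\notin\supp(f)$ put
\begin{equation}\label{eq:der}
(\ab{d}q)\,\partial f=
\begin{cases}
\ab{d}(qf) & \text{if $d\in\supp(qf)$},\\
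\bot & \text{otherwise}.
\end{cases}
\end{equation}
The choice of $d$ is irrelevant, since $f$ commutes with the transposition of two such choices.
The map $\partial$ is equivariant.
It is a monoid homomorphism, because a function cannot reintroduce a lost value that is outside its support.
Thus $(\partial Q,\Lambda)$ is a semiautomaton with transition monoid $\partial M$.

\begin{lemma}\label{lem:der}
If $(\partial Q,\Lambda)$ has a leak, then so does $(Q,\Lambda)$.
\end{lemma}
\begin{proof}
Let $(s,u,\pi)$ be a leak.
Since $su\ne s$, we have $s\ne\bot$, and we write $s=\ab{d}p$ with $d$ fresh.
By (\ref{eq:der}), $pu^\pi=p$.
If $su=\bot$, then $(p,u,\pi)$ satisfies (II) with the value $d$.
Otherwise $su=\ab{d}(pu)$, and each of (I) and (II) passes from $s$ to $p$ by (\ref{eq:der}). \qed
\end{proof}

\subsection{Smooth sequence}
For $y,z\in\partial M$, write $y\le z$ if $y=azb$ for some $a,b\in\partial M$.
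Write $y\equiv z$ if $y\le z\le y$; this is Green's relation $\mathcal J$.
A sequence of words $u_1,\ldots,u_n$ is \emph{smooth}
if the elements $\partial\sem{u_t\cdots u_{t'}}$ for $1\le t\le t'\le n$ are all equivalent.

\begin{lemma}\label{lem:smooth}
Let $u_1,\ldots,u_n$ be smooth and $t<t'$.
Then $\partial\sem{u_{t+1}\cdots u_{t'}}$ maps the image of $\partial\sem{u_t}$
bijectively onto the image of $\partial\sem{u_{t'}}$.
\end{lemma}
\begin{proof}
Let $y=\partial\sem{u_t}$ and $z=\partial\sem{u_{t+1}\cdots u_{t'}}$.
Since $y\equiv yz$, there are $a,b$ with $y=ayzb$, and so $y=a^iy(zb)^i$ for all $i$.
By (N2), some $(zb)^i$ with $i\ge1$ is idempotent, and then $y=y(zb)^i$.
Hence $z$ is injective on the image of $y$.
The product $yz$ ends with the equivalent element $y'=\partial\sem{u_{t'}}$.
The symmetric argument gives $y'=a'yz$ for some $a'$, so $yz$ and $y'$ have the same image. \qed
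\end{proof}

The next lemma is the core of the paper.
A large support yields many runs that depart from one reference run at different times.
We isolate one departure and close it into a loop, and smoothness prevents the departed run from returning.

\begin{lemma}\label{lem:key}
Assume that $(Q,\Lambda)$ has no leak and that $\partial M$ is orbit finite.
For every $b$, there is $b'$ such that every smooth sequence with $|\supp\sem{u_t}|\le b$ for all $t$
satisfies $|\supp\sem{u_1\cdots u_n}|\le b'$.
\end{lemma}
\begin{proof}
Let $e_t=\sem{u_t}$, let $e_0$ be the identity, and let $f=e_1\cdots e_n$.
We construct a leak whenever $\supp(f)$ is large enough.
Below, ``many'' means a number that tends to infinity with $|\supp(f)|$, at a rate depending only on $Q$ and $b$.

\smallskip\noindent\emph{Step 1: a reference state.}
For each $d\in\supp(f)$, choose its own fresh value $d'$.
The transposition $(d\,d')$ does not fix $f$, so there is a state $q_d$ with
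\begin{equation}\label{eq:noncomm}
q_d^{(d\,d')}f\ne(q_df)^{(d\,d')}.
\end{equation}
The triples $(d,d',q_d)$ have supports of bounded size.
By the sunflower lemma \cite{ER60} and (N1), many of them have least supports $K\cup Y_1,K\cup Y_2,\ldots$,
where $K,Y_1,Y_2,\ldots$ are disjoint, and lie in a single $G_K$-orbit.
Their values $d,d'$ are all different and therefore lie outside $K$.

Take a set $Z$ of $|Y_1|$ fresh values; in particular, no $u_t$ contains them.
There are a triple $(z,z',q)$ over $K\cup Z$ with $z,z'\in Z$,
and swaps $\kappa_j$ of $Z$ and $Y_j$, such that $\kappa_j$ takes this triple to the $j$-th one.
For each $j$, one of the two states $p\in\{q,q^{(z\,z')}\}$ satisfies
\begin{equation}\label{eq:dev}
p^{\kappa_j}f\ne(pf)^{\kappa_j}.
\end{equation}
Indeed, $f$ commutes with $(z\,z')$, so equality for both states would contradict (\ref{eq:noncomm}).
Fix a state $p$ that satisfies (\ref{eq:dev}) for many $j$, and discard the other indices.

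\smallskip\noindent\emph{Step 2: one departure.}
Define
\[
p(t)=pe_1\cdots e_t,\quad q_j(t)=p^{\kappa_j}e_1\cdots e_t,\quad
C(t)=Z\cup\supp(e_t)\cup\supp(p(t)).
\]
Call $j$ \emph{quiet} at $t$ if $q_j(t)=p(t)^{\kappa_j}$ and $Y_j\cap C(t)=\emptyset$.
Every $j$ is quiet at $0$ and is not quiet at $n$.
Let $t_j$ be the last time at which $j$ is quiet.
Then $Y_j$ meets $\supp(e_{t_j+1})$, since otherwise $\kappa_j$ commutes with $e_{t_j+1}$ and $j$ stays quiet.
So at most $b$ indices share a time.
After discarding and renumbering, we have many indices with $1\le t_1<t_2<\cdots$.

Let $\Delta(t)=(\bar c(t),e_t,p(t))$, where $\bar c(t)$ lists $C(t)$ without repetition.
Colour each pair $i<j$ by the orbit of
\[
(Y_i,\ \Delta(t_i),\ \Delta(t_j),\ q_i(t_j)).
\]
By (N1) and (N2), the number of colours is bounded in terms of $Q$ and $b$.
Ramsey's theorem gives a homogeneous set of at least $\max_t|C(t)|+3$ indices.
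For its last index $j$, some earlier $Y_i$ misses $C(t_j)$.
By homogeneity, $Y_i$ misses $C(t_j)$ for all $i<j$ in the set.

Fix three of its indices $i<j<l$.
Write $\Delta_1,C_1,p_1$ for the objects at time $t_j$, and $\Delta_2,C_2,p_2$ for those at time $t_l$.
Put $u=u_{t_j+1}\cdots u_{t_l}$, $Y=Y_j$, $\kappa=\kappa_j$ and $r=q_j(t_l)$.
Since $j$ is quiet at $t_j$ and not at $t_l$,
\begin{equation}\label{eq:seg}
Y\cap(C_1\cup C_2)=\emptyset,\qquad p_1u=p_2,\qquad p_1^\kappa u=r\ne p_2^\kappa.
\end{equation}
A value in $H=C_1\cap C_2$ has the same position in both lists.
Indeed, if $\bar c(t_j)_\alpha=\bar c(t_l)_\beta$, homogeneity gives
$\bar c(t_j)_\beta=\bar c(t_i)_\alpha=\bar c(t_l)_\beta=\bar c(t_j)_\alpha$, and so $\alpha=\beta$.
Moreover, $\Delta_1$ and $\Delta_2$ lie in one orbit and are supported by their lists.
Hence a permutation taking one list to the other also takes one triple to the other.

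\smallskip\noindent\emph{Step 3: closing the loop.}
Choose $\rho\in G$ that takes $\Delta_2$ to $\Delta_1$
and sends all values in $(C_1\cup\supp(u))\setminus C_2$ to fresh values.
It fixes $H\supseteq Z$ pointwise.
Let $\Delta_0=\Delta_1^\rho$, $C_0=C_1^\rho$ and $p_0=p_1^\rho$.
The values in $C_0\setminus H$ are fresh, so there is a swap $\tau$ of $C_0\setminus H$ and $C_2\setminus H$
that exchanges $\Delta_0$ and $\Delta_2$.
It commutes with $\kappa$.

The word $u^\rho$ leads from $p_0$ to $p_1$ and contains no value of $Y\cup Z$.
Therefore, by (\ref{eq:seg}), the word $w=u^\rho u$ satisfies $p_0w=p_2$ and $p_0^\kappa w=r$.

Put $C=C_0\cup C_2$ and $X=(\supp(w)\cup\supp(r)\cup Y)\setminus C$.
Let $w_\nu=w^{\pi_\nu}$ for $\nu\ge1$ be fresh copies of $w$ along $X$, and define
\[
h=\sem{w}\tau,\qquad h_\nu=\sem{w_\nu}\tau=h^{\pi_\nu},\qquad P=p_0^\kappa,\qquad R=r^\tau.
\]
The word $w_\nu$ also leads from $p_0$ to $p_2$, and it contains no value of $Y\cup Z$.
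Hence $Pw_\nu=p_2^\kappa=P^\tau$.
Together with $r\ne p_2^\kappa$, this gives
\begin{equation}\label{eq:PR}
Ph_\nu=P\quad(\nu\ge1),\qquad Ph=R\ne P.
\end{equation}

\smallskip\noindent\emph{Step 4: periodicity.}
We claim that, for some even $g\ge2$, every product of $g$ functions from $h_1,h_2,\ldots$ fixes $R$.

First assume that $\supp(r)\subseteq C_2$.
By homogeneity, the pairs $(\Delta_2,r)$, $(\Delta_2,q_i(t_l))$ and $(\Delta_1,q_i(t_j))$ lie in one orbit.
Since $r$ is over $C_2$, it follows that $q_i(t_l)=r$ and $q_i(t_j)=r^\rho$.
Thus $r^\rho u=r$, and applying $\rho$ gives $r^{\rho\rho}u^\rho=r^\rho$.
The permutations $\rho\rho$ and $\tau$ agree on $C_2$, so $Rw=r$ and $Rh=R$.
As $R$ is over $C$, we obtain $Rh_\nu=R$ for all $\nu$, and $g=2$ works.

Next assume that there is $d\in\supp(r)\setminus C_2$.
Then $d\in X$, since $C_0\setminus H$ was chosen fresh.
For $\iota=0,1,2$, let $I_\iota$ be the image of the derivative of the function in $\Delta_\iota$.
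The state $r$ is in the image of $e_{t_l}$, and $d\notin\supp(e_{t_l})$.
By (\ref{eq:der}), $\ab{d}r\in I_2$, and therefore $\ab{d}R\in I_0$.
By Lemma~\ref{lem:smooth}, $\partial\sem{u}$ maps $I_1$ bijectively onto $I_2$.
Applying $\rho$, we see that $\partial\sem{u^\rho}$ maps $I_0$ bijectively onto $I_1$.
So $\partial h$ restricts to a permutation $\gamma$ of $I_0$, which is over $C\cup X$,
and $\partial h_\nu$ restricts to $\gamma_\nu=\gamma^{\pi_\nu}$.

Suppose that $\supp(\gamma)$ meets $X$.
Then each $\gamma_\nu$ has in its support a value that is in the support of no other $\gamma_\mu$.
In a group, a factor is determined by the product and the other factors.
Hence $\gamma_1\cdots\gamma_{2s}$ has at least $2s$ values in its support, for every $s$.
On the other hand, $h_\nu h_\mu=\sem{w_\nu w_\mu^\tau}\in M$,
so this product is the restriction to $I_0$ of an element of $\partial M$.
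Its support is bounded because $\partial M$ is orbit finite, a contradiction.

Thus $\gamma$ is over $C$.
It follows that $\gamma_\nu=\gamma$ for all $\nu$, and that $\gamma$ has finite order by (N2).
Let $g$ be twice this order.
The derivative of a product of $g$ functions $h_\nu$ then fixes $\ab{d}R$.
Since $d\notin\supp(h_\nu)$, the product fixes $R$ by (\ref{eq:der}).
This proves the claim.

\smallskip\noindent\emph{Step 5: the leak.}
Let $U=w\,w_1^\tau\,(w_1w_1^\tau)^{g/2-1}$.
Then $\sem{U}=hh_1^{g-1}$ and $\sem{U^{\pi_2}}=h_2h_1^{g-1}$.
By (\ref{eq:PR}), $PU^{\pi_2}=P$ and $PU=Rh_1^{g-1}$.
We have $PU\ne P$, since $h_1$ maps $PU$ to $R$ and fixes $P$.
Finally, Step 4 gives
\[
PUU^{\pi_2}=(Rh_1^{g-1}h_2)h_1^{g-1}=Rh_1^{g-1}=PU.
\]
So $(P,U,\pi_2)$ is a leak of type (I). \qed
\end{proof}

\begin{theorem}\label{thm:burnside}
For a semiautomaton $(Q,\Lambda)$, the following are equivalent:
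\begin{enumerate}
\item[(1)] Its transition monoid is orbit finite.
\item[(2)] For every word $u$ and finite set $X$, the fresh copies of $u$ along $X$ satisfy
$\sup_n|\supp\sem{u_1\cdots u_n}|<\infty$.
\item[(3)] It has no leak.
\end{enumerate}
If they fail, the maximum of $|\supp\sem{w}|$ over the words $w$ of length at most $n$ is $\Theta(n)$.
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ is immediate.
Lemma~\ref{lem:pump} gives $(2)\Rightarrow(3)$ and the linear lower bound.
The upper bound holds because the support of a letter has size at most some constant $\ell$.

We prove $(3)\Rightarrow(1)$ by induction on the dimension of $Q$.
In dimension $0$, $Q$ is finite.
Otherwise, $\partial M$ is orbit finite by Lemma~\ref{lem:der} and the induction hypothesis.
Comparable elements in one orbit of $\partial M$ are equivalent.
Indeed, if $y^\pi\le y$, we can take $\pi$ of finite order $s$, and then $y=y^{\pi^s}\le\cdots\le y^\pi$.
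So strict chains in $\partial M$ have bounded length.
Let the \emph{height} of a word $w$ be the length of the longest strictly increasing chain starting from $\partial\sem{w}$.
By (N2), it suffices to bound $|\supp\sem{w}|$ for each height.

Let $b_0\ge0$ be a bound for all smaller heights.
Repeatedly cut from $w$ the shortest nonempty prefix whose value in $\partial M$ is equivalent to that of the original word.
This yields $w=v_1\cdots v_nv$, where $v$ is empty or has smaller height.
Each $v_t$ is an empty word or a word of smaller height, followed by one letter.
Hence $|\supp\sem{v_t}|\le b_0+\ell$.
The sequence $v_1,\ldots,v_n$ is smooth, because
$\partial\sem{w}\le\partial\sem{v_t\cdots v_{t'}}\le\partial\sem{v_t}\equiv\partial\sem{w}$.
Lemma~\ref{lem:key} with $b=b_0+\ell$ gives $|\supp\sem{w}|\le b'+b_0$. \qed
\end{proof}

\section{Decision algorithm}
Let $\A$ be a DBNTA recognizing $L$, given for example by support representations \cite{BKL14,NTS22}.
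Let $k$ bound the dimensions of its states and its alphabet.
Algorithm~\ref{alg:decide} looks for a leak of $(Q_L,\Lambda_L)$ using only finitely many data values.
In it, words are words over the alphabet $\Lambda_L$, and they act on tuples componentwise.

\begin{algorithm}[t]
\caption{Test for strong recognizability}\label{alg:decide}
\begin{algorithmic}[1]
\State Choose $V\subseteq\D$ with $|V|=(m+7)k+1$;
\State Compute the states of $\A$ reached by trees over $V$;
\State Merge those that no context over $V$ distinguishes, and call the result $Q_V$;
\ForAll{$p\ne q$ in $Q_V$ and swaps $\pi$ of $X\subseteq\supp(p,q)$ and $X'\subseteq V\setminus\supp(p,q)$}
 \If{a word supported by $V\setminus X'$ leads from $(p,p^\pi,q^\pi)$ to $(q,p^\pi,q^\pi)$}
  \State \Return \textit{no};
 \EndIf
 \ForAll{$d\in\supp(p)\setminus\supp(q)$}
  \If{a word supported by $V\setminus(X'\cup\{d\})$ leads from $(p,p^\pi)$ to $(q,p^\pi)$}
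   \State \Return \textit{no};
  \EndIf
 \EndFor
\EndFor
\State \Return \textit{yes};
\end{algorithmic}
\end{algorithm}

\paragraph*{Correctness}
Every reachable state over $V$ is reached by a tree over $V$.
To see this, rename the last transition into $V$ while fixing the state, and use induction on the height of the tree.

Similarly, consider a path between tuples of at most three states that starts over $V$,
and a set $S\subseteq V$ of at most $4k$ values.
The next letter has at most $mk$ values.
We can move it into $V$ by applying to the rest of the path a permutation that fixes $S$ and the current tuple.
Repeating this moves the whole path into $V$ by renamings in $G_S$.
In particular, inequivalent states over $V$ are distinguished by a context over $V$.
Thus $Q_V$ is the set of elements of $Q_L$ over $V$.
Their least supports are found by testing transpositions with an unused value of $V$.

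If the algorithm finds a word $u$, then $(p,u,\pi)$ is a leak,
because $p^\pi u=p^\pi$ is equivalent to $pu^\pi=p$, and likewise for $q$.
Conversely, let $(p,u,\pi)$ be a leak and $q=pu$.
The transpositions of $\pi$ that do not involve $\supp(p,q)$ fix $p$ and $q$, so deleting them leaves a leak.
Now $S=\supp(p,q)\cup X'$ has at most $4k$ values, and we may assume $S\subseteq V$.
Renamings in $G_S$ preserve the ends of the required path and the values it must avoid.
So the algorithm finds such a path.
By Theorem~\ref{thm:burnside}, its answer is correct.

\paragraph*{Running time analysis}
If $\A$ has $n$ orbits of states, at most $n|V|^k$ states are over $V$,
and all steps are reachability tests on tuples of these states.
We also consider the succinct presentation of a DBNTA as a \emph{register automaton}.
Here $A=\Sigma\times\D$, and a state is a control state with $k$ registers, each empty or holding a value.
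The new control state and each new register are given by a case distinction
on Boolean combinations of tests for labels, control states, emptiness and equality.

\begin{theorem}\label{thm:decide}
It is decidable whether the language of a DBNTA is strongly recognizable.
For fixed $A$, $m$ and $k$, this takes polynomial time.
For register automata, the problem is PSPACE-complete if $m=1$ and EXPTIME-complete for every fixed $m\ge2$.
\end{theorem}
\begin{proof}
The time bounds follow from the count above.
For $m=1$, states over $V$ have polynomial size.
Reachability, equivalence and all path conditions can then be tested on the fly in polynomial space.

For hardness, we reduce from emptiness of an intersection of deterministic finite automata.
This problem is PSPACE-hard on words \cite{Ko77} and EXPTIME-hard for bottom-up automata on binary trees \cite{Ve97}.
A register automaton of polynomial size runs all the given automata at once,
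recording their states in the pattern of empty registers.
Add a new unary label $\#$.
Let $L$ consist of the trees formed by a tree whose shape is in the intersection and a chain of $\#$-nodes above it,
such that the value of the lowest $\#$-node occurs again in the chain.
If the intersection is empty, then so is $L$.
Otherwise, the state after a first $\#$-node with value $d$, the letter $(\#,d)$ and a transposition $(d\,d')$
form a leak of type (I). \qed
\end{proof}

With Proposition~\ref{prop:words}, this answers the question of \cite{BS20}.

\begin{corollary}
Given a deterministic one-way register automaton on data words,
one can decide whether it has an equivalent single-use automaton,
and whether its language is definable in rigidly guarded MSO.
\end{corollary}

\section{B\"uchi theorem}
From now on, $A=\Sigma\times\D$, and $y\sim z$ means that the nodes $y$ and $z$ carry the same value.
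\emph{Rigidly guarded MSO} \cite{CLP15} extends MSO on shapes by the tests $\psi(y,z)\wedge y\sim z$.
The guard $\psi$ is a formula of the same logic, with free variables $y,z$ only,
that defines a partial injection on every input.

We call a sentence \emph{sparse} if it has the form
\[
\exists\bar X\,\bigl(\varphi\wedge\forall y\forall z\,
((\alpha(y,z)\to y\sim z)\wedge(\beta(y,z)\to y\not\sim z))\bigr),
\]
where $\varphi,\alpha,\beta$ are MSO formulas without $\sim$ that may use the colouring $\bar X$,
and the graph $\alpha\vee\beta$ has degree at most a constant $r$ whenever $\varphi$ holds.
We refer to the edges of this graph as \emph{tests}.

\begin{lemma}\label{lem:sparse}
Sparse sentences define exactly the images of rigidly guarded MSO languages under relabellings of the finite alphabet.
\end{lemma}
\begin{proof}
Given a rigidly guarded sentence, process its guards $\psi_i$ from the inside out.
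Introduce a set $X_i$ and replace $\psi_i(y,z)\wedge y\sim z$ by $\psi_i(y,z)\wedge y\in X_i$.
Let $\varphi$ state that the resulting sentence holds and that all resulting guards $\psi'_i$ are partial injections.
Let $\alpha=\bigvee_i(\psi'_i\wedge y\in X_i)$ and $\beta=\bigvee_i(\psi'_i\wedge y\notin X_i)$.
If all tests succeed, each $\psi'_i$ agrees with the original guard, by induction.
So we obtain an equivalent sparse sentence.
A relabelling is absorbed into $\exists\bar X$.

Conversely, put $\bar X$ into the labels, together with a finite colouring
that separates distinct nodes at distance at most two in the graph $\alpha\vee\beta$.
The property of being such a colouring is definable without $\sim$.
Conjoined with this property, the restriction of $\alpha$ or $\beta$ to a pair of colours is a rigid guard. \qed
\end{proof}

The next lemma is, in essence, the combinatorial step of \cite{KLT21}.
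We include a proof in the Appendix.

\begin{lemma}\label{lem:split}
Let $\mathcal F$ be an orbit finite family of finitely supported subsets of a nominal set $E$.
The sets $W\subseteq E$ such that both $W$ and $E\setminus W$ are finite unions of members of $\mathcal F$
form an orbit finite set.
\end{lemma}

\begin{theorem}\label{thm:buchi}
A language $L\subseteq\Tree_m(\Sigma\times\D)$ is strongly recognizable
if and only if both $L$ and its complement are definable by sparse sentences.
\end{theorem}
\begin{proof}
Assume that $M_L$ is orbit finite, and let $k\ge1$ bound the dimension of $Q_L$.
In each orbit of $Q_L$, fix a representative and an enumeration of its support.
A state is then \emph{described} by an orbit and a $k$-tuple of values, of which an initial part is used.
A description is invalid if this part has a repetition.

A \emph{plan} for a tree partitions it into connected pieces with at most $k$ leaves each,
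and gives each piece an orbit and $k$ of its own nodes, not necessarily distinct.
These form a description, the \emph{claim} of the piece.
A piece is \emph{correct} if its claim and the claims of the pieces directly below it are valid,
and evaluating the piece on the latter gives the former.
If all pieces are correct, then each claim is the state of the corresponding subtree.
Every tree has a plan in which all pieces are correct.
To obtain one, choose $k$ nodes carrying the support of its state,
take the paths from the root to these nodes as the top piece, and recurse on the remaining subtrees.

Encode a piece as a data word made of blocks of a fixed length, whose labels include the position in the block.
The first block is the claim.
Then there is one block for each node, in preorder.
It contains the letter of the node and, for each child, either a flag saying that the child is in the piece
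or the claim of the piece rooted there.
Blocks are padded by repeating a value.
Let $K$ be the language of encodings of correct pieces, where claims may be arbitrary descriptions.

Call a block \emph{unary} if its node has exactly one child in the piece.
A valid unary block denotes an element of $M_L$, and an encoding has at most $2k$ other blocks.
Membership in $K$ depends only on those other blocks and,
for each maximal run of unary blocks, on its validity and its product in $M_L$.
The same summary of a factor, together with the incomplete blocks at its ends, is compatible with concatenation.
Here ill-formed factors and factors with more than $2k$ non-unary blocks are sent to zero.
So $K$ is recognized by an orbit finite monoid.
By Proposition~\ref{prop:words} and Lemma~\ref{lem:sparse}, it has a sparse definition.

A plan is a finite colouring of the tree.
The shapes of the encodings of all pieces are MSO-interpretable in a bounded number of copies of the coloured shape,
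and each position takes its value from a definable node.
Each node supplies boundedly many positions, since it is used only by its own piece and the piece above.
Therefore a sparse sentence can guess a plan and the colourings of all encodings, and perform all their tests.
Requiring the top orbit to be accepting defines $L$, and requiring it to be rejecting defines the complement.

Conversely, assume that $L$ and its complement have sparse definitions.
Let $E$ be the set of \emph{environments}, that is, pairs $(o,t)$ of a context and a tree.
For a context $c$, let $W_c=\{(o,t)\mid o[c[t]]\in L\}$.
Since $W_c$ determines $\sem{c}$, it suffices to show that the sets $W_c$ form an orbit finite set.

Take the sparse sentence for $L$.
By \cite{TW68}, there is a deterministic finite tree automaton that reads coloured shapes with optional marks $y,z$,
and whose final state determines the truth of $\varphi$, $\alpha$ and $\beta$.
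The \emph{type} of a coloured context is the transformation that it induces in this automaton.
The type of one of its nodes is the pair of transformations obtained by marking that node with $y$ or with $z$.
The type of a coloured environment consists of the transformation of $o$ and the state of $t$.

Fix a colouring of $c$ and a type $\theta$ of environments.
They determine the truth of $\varphi$ and the tests inside $c$.
If $\varphi$ holds and these tests succeed, form the \emph{interface} consisting of $\theta$, the type of $c$,
and, for each node type that occurs at most $r$ times in $c$, the set of values at those nodes.
Nodes of equal type have the same tests with the environment.
By the degree bound, only the recorded nodes have any such tests.
Hence the interface equivariantly determines the set of environments
that have a colouring of type $\theta$ under which all tests succeed.

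Interfaces range over an orbit finite set, and $W_c$ is a finite union of the sets they determine.
The sentence for the complement gives the same conclusion for $E\setminus W_c$.
Lemma~\ref{lem:split} completes the proof. \qed
\end{proof}

\section{Number of comparisons}
Consider a deterministic algorithm that knows the shape of its input and adaptively asks questions $y\sim z$.
Its \emph{load} is the largest number of questions that involve one node.
Let $\load_L(n)$ be the least worst-case load needed to decide $L$ on trees with at most $n$ nodes.

A \emph{certificate} for a tree $t$ is a set of questions such that every tree of the same shape
with the same answers agrees with $t$ on membership in $L$.
Let $\cert_L(n)$ be the least number such that every tree with at most $n$ nodes has a certificate of at most that load.
Clearly, $\cert_L(n)\le\load_L(n)\le n$.

\begin{theorem}\label{thm:load}
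Let $L$ be recognized by a DBNTA.
If $L$ is strongly recognizable, then $\cert_L(n)=O(1)$ and $\load_L(n)=O(\log n)$.
Otherwise, both are $\Theta(n)$.
\end{theorem}
\begin{proof}
Let $L$ be strongly recognizable.
The tests of the sentences in Theorem~\ref{thm:buchi} are certificates of bounded load.
For the second bound, we use the usual balanced evaluation of trees.
A tree with $n$ nodes has the form $c[a(t_1,\ldots,t_j)]$, where all parts have at most $n/2$ nodes.
A nonempty context with $n$ nodes has the form $c_1[a(t_1,\ldots,c_2,\ldots,t_j)]$,
where $c_1$ and $c_2$ have at most $n/2$ nodes.
Here the variable is not counted.
Recursive splitting thus has depth $O(\log n)$.

For each part, compute its value in $Q_L$ or $M_L$, described by an orbit and boundedly many of its nodes.
By equivariance, it suffices to compare the node $a$ and the nodes describing the subparts with each other.
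Every node belongs to $O(\log n)$ parts, which proves the bound.

Now assume that $L$ is not strongly recognizable.
By Theorem~\ref{thm:burnside}, $(Q_L,\Lambda_L)$ has a leak $(p,u,\pi)$ with $X\subseteq\supp(u)$.
Choose a tree $s$ with state $p$ and a context $c$ with $\sem{c}=\sem{u}$.
In type (I), let $o$ be a context distinguishing $p$ from $pu$, and let $o'=o$.
In type (II), take a fresh $d'$, let $o$ distinguish $p$ from $p^{(d\,d')}$, and let $o'=o^{(d\,d')}$.
With swaps $\pi_j$ of $X$ and fresh sets $X_j$, define for $0\le j\le n$
\[
t_j=o^{\pi_j}[\,c^{\pi_n}[\cdots c^{\pi_1}[\,s^{\pi_j}]\cdots]\,],
\]
and define $t'_j$ in the same way from $o'$.

The state entering the outer context was computed in Lemma~\ref{lem:pump}.
In type (I), $t_j$ and $t_0$ differ in membership for every $j\ge1$.
In type (II), $t_0$ and $t'_0$ differ.
For $j\ge1$, the trees $t_j$ and $t'_j$ agree, since the support of that state contains neither $d$ nor $d'$.
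So in both types, after exchanging $o$ and $o'$ if necessary, $t_j$ differs from $t_0$ for at least $n/2$ indices $j$.

The answers on $t_0$ and $t_j$ differ only for questions between a node of $c^{\pi_j}$ and a node of the copy of $o$ or $s$.
A certificate for $t_0$ must contain such a question for each of these indices.
Since $o$ and $s$ have constant size and $t_0$ has $O(n)$ nodes, the lower bound follows. \qed
\end{proof}

\section{Example}
We first show that the logarithmic bound in Theorem~\ref{thm:load} is tight,
and that Proposition~\ref{prop:words} does not extend literally to trees.
The construction imitates the parallel disjunction of \cite{Pl77}.

\begin{example}
Let $A=\D$, $m=2$ and $Q=\D\cup\{\bot\}$.
A leaf evaluates to its value, and a unary node evaluates to $\bot$.
A binary node cancels one of its arguments:
\[
\delta_2(d,d,q)=\delta_2(d,q,d)=q,\qquad \delta_2(d,p,q)=\bot\quad\text{if $d\notin\{p,q\}$}.
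\]
Let $L$ consist of the trees that do not evaluate to $\bot$.
Every context induces the identity or a function that sends all states but at most one to $\bot$.
Hence $L$ is strongly recognizable.

Take the complete binary tree of height $h$ with distinct values at the leaves.
At each inner node, choose a child uniformly and independently, and label the node with the state of the other child.
The resulting tree is in $L$, and the choices lead from the root to a leaf, the \emph{winner}.
Fix a level, and pair the trees that differ only in the choice at the node $v$ of this level on the path to the winner.
Let $y,y'$ be the winners in such a pair.
These two trees, and the tree in which $v$ has a fresh value, give the same answers except to $v\sim y$ and $v\sim y'$.
The third tree is not in $L$, so an algorithm for $L$ asks one of these two questions on it.
The first such question is also asked on both trees of the pair.

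Thus, at each level, the winner is compared with its ancestor with probability at least $1/2$.
The expected load of the winner is at least $h/2$, and so $\load_L(n)=\Theta(\log n)$.
A rigidly guarded sentence can be evaluated with bounded load, one guard after another.
Hence $L$ is not definable in rigidly guarded MSO.
For the same reason, no deterministic machine that uses the value of each node boundedly often recognizes $L$.
\end{example}

The second example shows that the gap in Theorem~\ref{thm:burnside} depends on the equality symmetry.

\begin{example}
In the total order symmetry, let $\Lambda=\mathbb Q$ and $Q=(\mathbb Q\times\{0,1\})\cup\{\bot\}$.
A letter $a$ maps $(d,i)$ to $(d,i)$ if $a<d$, to $(d,0)$ if $a=d$, and to $(d,i+1)$ if $a>d$.
Here $(d,2)$ stands for the sink $\bot$.

For a word $w$ of length $n$, let $g(d)$ be the number of its positions with a letter above $d$.
If $(d,i)w\ne\bot$, then $d$ occurs at least $g(d)-1$ times.
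List in decreasing order the surviving values $d$ with $g(d)\ge2$.
Along this list, $g(d)-1$ at least doubles at each step, so the list has length $O(\log n)$.
Together with the two largest letters, it supports $\sem{w}$.

Conversely, let $a_1>a_2>\cdots$ and $w_1=a_1$.
Obtain $w_{j+1}$ from $w_j$ by inserting $a_{j+1}$ into every gap and at both ends.
Then $w_j$ has length $2^j-1$.
For $2\le i\le j$, the state $(a_i,0)$ survives $w_j$, while $(d,0)$ does not for $d$ just below $a_i$.
So the largest support grows as $\Theta(\log n)$.
\end{example}

\section{Conclusion}
We proved that the syntactic monoid of a deterministic nominal word or tree automaton over the equality symmetry
is orbit finite exactly when the minimum automaton has no leak.
This makes the property decidable and settles the question of Boja\'nczyk and Stefa\'nski on single-use automata.
On trees, the same test decides whether a language and its complement are both sparsely definable,
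and whether a logarithmic number of comparisons per node suffices.

Two problems remain open.
One is decidability for the total order symmetry, where the linear gap fails.
The other is to decide definability in rigidly guarded MSO itself on trees,
which is strictly stronger than strong recognizability.

\appendix
\section*{Appendix}
\noindent{\bf Lemma \ref{lem:split}.}
{\it Let $\mathcal F$ be an orbit finite family of finitely supported subsets of a nominal set $E$.
The sets $W\subseteq E$ such that both $W$ and $E\setminus W$ are finite unions of members of $\mathcal F$
form an orbit finite set.}

\begin{proof}
Let $k$ be the dimension of $\mathcal F$.
Let $\mathcal H\subseteq\mathcal F$ be a finite cover of $E$ by sets that each lie inside $W$ or outside $W$.
Put $T_0=\emptyset$.
From each $G_{T_j}$-orbit that meets $\mathcal H$, choose one representative in $\mathcal H$,
and obtain $T_{j+1}$ by adding their supports to $T_j$.
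By (N1), the size of $T=T_{2k+1}$ is bounded independently of $W$.

We claim that every nonempty $B\subseteq E$ with a support of size at most $2k$ meets a member of $\mathcal H$ over $T$.
Choose $j\le2k$ such that $\supp(B)$ misses $T_{j+1}\setminus T_j$.
Let $\sigma\in G_{T_j}$ send $\supp(B)\setminus T_j$ to fresh values.
The set $B^\sigma$ meets some $H'\in\mathcal H$.
Let $H$ be the representative of the $G_{T_j}$-orbit of $H'$.
By (N3), the pairs $(B^\sigma,H')$ and $(B,H)$ lie in one orbit.
So $B$ meets $H$, as claimed.

Suppose that $W^\pi\not\subseteq W$ for some $\pi\in G_T$.
Then $B=H_1^\pi\cap H_2$ is nonempty for some $H_1,H_2\in\mathcal H$ with $H_1$ inside $W$ and $H_2$ outside $W$.
By the claim, some $H\in\mathcal H$ over $T$ meets $B$.
Since $\pi$ fixes $H$, this set meets both $H_1$ and $H_2$, a contradiction.
Hence $T$ supports $W$.

The members of $\mathcal F$ contained in $W$ therefore form a union of $G_T$-orbits, and they determine $W$.
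By (N1), there are finitely many possibilities for each $T$.
Since $|T|$ is bounded, the sets $W$ lie in finitely many orbits. \qed
\end{proof}

\end{document}
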